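\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\mathbf A}
\newcommand{\liff}{\leftrightarrow}

\begin{document}
\title{Question Asking: From Partitions to Polish Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A first order partition is a sentence, in two copies of a finite language, that defines an equivalence relation on the worlds over every finite or infinite domain. We prove that such a partition is expressed by a finitely nested, real-valued first order question if and only if the symmetry group of every cell over a countable domain is Polishable. Nesting is unnecessary if and only if these groups are closed, or equivalently the partition is smooth. The proof extracts first order counterpart relations from the group topology and uses them to turn an approximately correct question into an exact one.
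\end{abstract}

\section{The Partition Theory and Its Converse}

In the semantics of Groenendijk and Stokhof \cite{gs}, to understand a question is to know when two possible worlds give it the same complete answer. ``Who signed the letter?'' ($?Px$) groups together the worlds in which the same people signed. Ten Cate and Shan \cite{cs} observed that this equivalence relation is first order. If $\phi^*$ is the copy of $\phi$ that speaks about a second world, then $?\phi$ corresponds to the sentence $\forall x(\phi\liff\phi^*)$. From this translation they derived a syntactic description of the answers to a given question.

We study the converse problem. Suppose a first order sentence tells us when two worlds agree on some matter. Is there a question whose complete answer says what they agree on? A criterion of agreement may compare the two worlds freely, whereas an answer has to be read off one world alone.

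\subsection{First Order Partitions}

Fix a finite language with equality and a theory $T$, the context. A \emph{world} is a model of $T$. Worlds $M,N,\dots$ on one domain $D$ form a joint structure $(M,N,\dots)$ in disjoint copies of the language. Letters such as $x$ and $a$ may stand for finite tuples, and ``countable'' includes finite.

\begin{definition}[Partition]
A \emph{first order partition} is a sentence $E$ about pairs of worlds that defines, on every domain, an equivalence relation on the worlds with that domain. We write $M\sim N$ for $(M,N)\models E$, and call the equivalence classes \emph{cells}.
\end{definition}
A rigid symbol $f$ is accommodated by adding the conjunct $\forall x(fx=f^*x)$. Every ordinary question $?\phi$ gives a first order partition. Here are three more.

\begin{example}\label{ex:plural}
Read $Cyx$ as ``$x$ sits on committee $y$''. The plural question ``Which groups of people form a committee?'' corresponds to
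\[
\forall y\exists z\forall x(Cyx\liff C^*zx)\land\forall z\exists y\forall x(Cyx\liff C^*zx)\enspace.
\]
This is the jump of equality studied by Friedman and Stanley \cite{fs}.
\end{example}

\begin{example}\label{ex:degree}
Take a unary function $f$ and twenty unary predicates. Let $T$ say that the predicates describe a function $c\colon D\to\frac1{20}\mathbb Z/\mathbb Z$ with $\|c(fx)-2c(x)\|\le\frac1{20}$, where $\|\cdot\|$ is distance to $0$ on the circle $\mathbb R/\mathbb Z$. Let $E$ say that $f=f^*$ and $\|c(x)-c^*(x)\|\le\frac1{10}$ for all $x$.

This is transitive, by the shadowing argument familiar from dynamics (cf.\ \cite{fried}). Represent $c(fx)-2c(x)$ by $e(x)\in[-\frac1{20},\frac1{20}]$ and put
\[
\textstyle\rho(x)=c(x)+\sum_{i\ge0}2^{-i-1}e(f^ix)\enspace.
\]
Then $\|\rho(x)-c(x)\|\le\frac1{20}$ and $\rho(fx)=2\rho(x)$. So $f=f^*$ and $\rho=\rho^*$ imply $E$. Conversely, $E$ gives $\|\rho-\rho^*\|\le\frac15$ everywhere. A nonzero difference would double along $f$ until it exceeded this bound, so $\rho=\rho^*$. Besides asking for $f$, the partition thus asks ``How large is each angle $\rho(x)$?''
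\end{example}

\begin{example}\label{ex:germ}
Let $T$ say that $<$ is a linear order without a last element. Let $E$ say that $<$ and $<^*$ coincide and $\exists y\forall x(y<x\to(Px\liff P^*x))$. Two worlds agree if the same things happen in them in the long run.
\end{example}

\subsection{Nested Degree Questions}

The first two examples suggest that answers should be allowed to contain sets of sets, and real numbers. We now define a question language with these two features.

A \emph{sort} $X$ is a finite disjoint union of definable sets: $X(M)$ consists of the tagged tuples $(i,a)$ with $M\models\phi_i(a)$. We require $X(M)\neq\emptyset$ for every world $M$. A \emph{step formula} is a function with values in $[0,1]^m$ that is defined by finitely many first order cases. We give $[0,1]^m$ the maximum metric.

Fix $r$ and $m$. Let $\bA_0(D)$ be the space of functions $D^r\to[0,1]^m$ with the supremum metric. Let $\bA_{j+1}(D)$ be the space of nonempty closed subsets of $\bA_j(D)$ with the Hausdorff metric. All these metrics are complete, and we denote them by $d$.

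\begin{definition}[Question]
Sorts $X_1,\dots,X_k$ and a step formula $F$ determine the \emph{simple question}
\[
Q(M)=\bigl\{\cdots\{\,\lambda x.F^M(s_1,\dots,s_k,x)\mid s_k\in X_k(M)\,\}\cdots\bigm| s_1\in X_1(M)\bigr\}\in\bA_k(D)\enspace.
\]
A \emph{nested degree question} of depth $k$ is a limit, uniform over all worlds, of simple questions with the same $k$, $r$ and $m$. It is \emph{flat} if $k=0$. It \emph{expresses} $E$ if, for all worlds on a common domain,
\[
M\sim N\quad\text{iff}\quad Q(M)=Q(N)\enspace.
\]
\end{definition}
The displayed sets are closed because $F$ takes finitely many values. Uniform limits are the usual notion of real-valued definability \cite{bbhu}. An ordinary question is a flat simple question with values in $\{0,1\}$. Example~\ref{ex:plural} is expressed by a simple question of depth~$1$.

For a simple question, $d(Q(M),Q(N))$ is the value of a game. In round $i$, Spoiler picks an element of $X_i$ in either world, and Duplicator picks one in the other. After $k$ rounds we have $s$ in $M$ and $t$ in $N$, and Duplicator pays $\sup_x|F^M(s,x)-F^N(t,x)|$. In particular, $d(Q(M),Q(N))<1$ is a first order statement.

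\section{A Characterization of Expressibility}

From now on, $E$ is a fixed first order partition. A permutation $h$ of $D$ acts on worlds by $hM\models\phi(ha)$ iff $M\models\phi(a)$, and it carries cells to cells.

\begin{definition}[Symmetry]
The \emph{symmetry group} of the cell of $M$ is $H_M=\{\,h\in\Sym(D)\mid hM\sim M\,\}$.
\end{definition}

For countable $D$, the group $\Sym(D)$ with pointwise convergence is Polish, that is, separable and completely metrizable. A subgroup is \emph{Polishable} if it has a Polish group topology that makes the inclusion continuous. We use the following standard facts \cite[9.9, 9.10, 15.1]{kechris}, \cite[Sect.\,1.2]{bk}.
\begin{itemize}
\item[(P1)] Such a topology has the same Borel sets as the inherited one, and Borel homomorphisms between Polish groups are continuous. In particular, if $H_M$ is Polishable and $N\sim M$, the inclusion $\Aut(N)\to H_M$ is continuous.
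\item[(P2)] If $B$ is a non-meager Borel set in a Polish group, then $BB^{-1}$ is a neighborhood of $1$.
\item[(P3)] A sequence $(u_i)$ in a Polish group converges if $u_iu_k^{-1}\to1$ and $u_i^{-1}u_k\to1$ as $i,k\to\infty$.
\end{itemize}

\begin{theorem}\label{thm:easy}
If a nested degree question expresses $E$, then $H_M$ is Polishable for every countable world $M$.
\end{theorem}
\begin{proof}
Let $Q$ be the question and $k$ its depth. Since $Q(hM)=hQ(M)$, the group $H_M$ is the stabilizer of $Q(M)$. Put $Z_k=\{Q(M)\}$, and let $Z_{j-1}$ be the closure of $\bigcup Z_j$. Each $Z_j$ is complete. It is also separable, since it lies in the closure of the countably many constituents of the answers to a sequence of simple questions converging to $Q$. So its isometry group is Polish.

Consider the tuples $(h,u_0,\dots,u_k)$, with $h\in\Sym(D)$ and $u_j$ in the isometry group of $Z_j$, that satisfy
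\[
u_0(z)(hx)=z(x)\enspace,\qquad \operatorname{dist}(u_{j-1}z',u_jz)=\operatorname{dist}(z',z)
\]
for all arguments, where $\operatorname{dist}$ is the distance from a point to a set. These equations define a closed set. By induction on $j$, they say that $u_j$ is the action of $h$ on $Z_j$. Hence the tuples form a Polish group that projects continuously and bijectively onto $H_M$.\qed
\end{proof}

Our main result is the converse. Its proof occupies Sects.\,\ref{s:tools}--\ref{s:exact}.

\begin{theorem}\label{thm:main}
If $H_M$ is Polishable for every countable world $M$, then a single nested degree question expresses $E$ on all domains.
\end{theorem}

The hypothesis assumes no uniformity among the topologies and no relation between them and formulas. Nevertheless, the question obtained has finite depth and is built from first order formulas. One consequence is that stronger logics for set abstraction express no further first order partitions.

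\begin{corollary}\label{cor:any}
Suppose $q$ assigns to each countable world a set with countable transitive closure, built from its individuals as urelements. Suppose that $q(hM)=hq(M)$ for all permutations $h$, and that $M\sim N$ iff $q(M)=q(N)$. Then a nested degree question expresses $E$.
\end{corollary}
\begin{proof}
Restriction to $D$ identifies $H_M$ with the automorphism group of a countable structure: the union of $D$ and the transitive closure of $\{q(M)\}$, with membership, a predicate for $D$ and a name for $q(M)$. So $H_M$ is Polishable.\qed
\end{proof}
The corollary covers answers such as $\{\{x\mid\Phi(x,y)\}\mid\Psi(y)\}$, nested to any depth, where $\Phi$ and $\Psi$ may use generalized quantifiers, infinite conjunctions or second order logic. On the other hand, some first order partitions escape all such questions.

\begin{corollary}
The partition of Example~\ref{ex:germ} is not expressed by any nested degree question, nor by any assignment as in Corollary~\ref{cor:any}.
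\end{corollary}
\begin{proof}
Let $M=(\mathbb Q,<,P)$ with $P$ dense and codense, and suppose $H_M$ is Polishable. It is the union of the closed sets $\{h\mid hP\text{ and }P\text{ agree above }a\}$ for $a\in\mathbb Q$. One of these contains $h_0V$ for some $h_0$ and some neighborhood $V$ of $1$. For $v\in V$, the sets $vP$ and $P$ then agree above $b=h_0^{-1}a$. So the subgroup that fixes $b$ and preserves $P\cap(b,\infty)$ is open, and has countable index. But the order automorphisms supported in $(b,b+1)$ belong to $H_M$ and give $P\cap(b,\infty)$ uncountably many images.\qed
\end{proof}

Earlier definability theorems start from a given question, view or interpretation, and describe what it determines. This holds for ten Cate and Shan's theorem \cite{cs}, its database counterpart \cite{nsv}, its analogue for nested relations \cite{bp}, and Makkai's descent theorem \cite{makkai}. In Theorem~\ref{thm:main}, only the equivalence relation is given.

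\subsection{Compactness and Saturation}\label{s:tools}

We often consider finitely many worlds in one cell, together with finitely many individuals. A condition on these is \emph{definable} if a formula of the joint language expresses it, \emph{closed} if a set of formulas does, and \emph{open} if its negation is closed. In forming conditions, ``there is a world'' and ``there is an individual'' always allow passing to an elementary extension of the joint structure. By Robinson's joint consistency theorem, further worlds can be carried along in that extension. Compactness gives two principles.
\begin{itemize}
\item[(C1)] A condition built from closed conditions by conjunction, finite disjunction and existential quantification is closed.
\item[(C2)] Suppose such a condition implies an open one. If an ingredient is the intersection of a downward directed family of closed conditions (for instance, of its definable consequences), then the implication still holds with some single member of the family in its place.
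\end{itemize}

Throughout, $\cS$ denotes a countable family of subsets of $\mathbb N$ that contains a code for $T$ and is closed under joins, Turing reducibility and the jump. Any countably many sets lie in some such family. A countable structure in a recursive language is \emph{$\cS$-saturated} if the type of each finite tuple is in $\cS$, and it realizes every finitely satisfiable type in $\cS$ with finitely many parameters. This property survives taking reducts, adding a definable relation, and naming finitely many elements. The first two facts below are standard \cite[Chap.\,15]{kaye}.
\begin{itemize}
\item[(S1)] Every consistent theory in $\cS$ has an $\cS$-saturated model.
\item[(S2)] Elementarily equivalent $\cS$-saturated structures are isomorphic.
\item[(S3)] If a theory in $\cS$, in a larger recursive language, is consistent with the theory of an $\cS$-saturated structure, then it holds in an $\cS$-saturated expansion of that structure.
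\end{itemize}
For (S3), apply (S1) to the union of the two theories and (S2) to the reduct. Conditions built as in (C1) from ingredients coded in $\cS$ are again coded in $\cS$.

\subsection{Covers}

We first describe the topology of $H_M$ in first order terms. The use of Baire category to obtain definitions follows the tradition of Reyes \cite{reyes}.

\begin{definition}[Cover]
A \emph{cover} of arity $n$ is a finite set $\Theta$ of formulas $\theta(x;y)$ about pairs of worlds with the following property: whenever $M\sim N$ and $a\in D^n$, there are $\theta\in\Theta$ and $c$ with $(M,N)\models\theta(a;c)$.

For $M\sim M'$, write $M\simeq_{\Theta,a}M'$ if there are $N\sim M$, $\theta\in\Theta$ and $c$ such that both $(M,N)$ and $(M',N)$ satisfy $\theta(a;c)$. Write $M\simeq_aM'$ if this holds for every cover of arity $n$.
\end{definition}
Thus two worlds are close if they fit the same description from the viewpoint of some third world. These conditions are closed, reflexive, symmetric, and coded in every $\cS$. Any two covers have a common refinement, obtained by conjoining their formulas with disjoint variables $y$. So the conditions $\simeq_{\Theta,a}$ are downward directed. The covers $\{\phi(x),\neg\phi(x)\}$ show that $M\simeq_aM'$ implies $\tp_M(a)=\tp_{M'}(a)$. Exponents on relations denote composition, and $\Aut(M/a)$ is the group of automorphisms fixing $a$ pointwise.

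\begin{lemma}\label{lem:top}
Let $M$ be countable and $H_M$ Polishable.
\begin{enumerate}
\item[(a)] For every cover $\Theta$ and tuple $a$ of the same arity, there is a neighborhood $V$ of $1$ in $H_M$ such that $M\simeq_{\Theta,a}hM$ for all $h\in V$.
\item[(b)] Let $M$ be $\cS$-saturated, $V$ a neighborhood of $1$ in $H_M$, and $l\ge1$. There is a finite $A\subseteq D$ with the following property. If $b$ includes $A$, the permutation $h$ fixes $b$, the pair $(M,hM)$ is $\cS$-saturated, and $M\simeq_b^lhM$, then $h\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The countably many Borel sets $\{g\in H_M\mid(M,gM)\models\theta(a;c)\}$ cover $H_M$. So one of them, say $B$, is non-meager. Let $V$ consist of the elements of $BB^{-1}$ that fix $a$ and $c$. This is a neighborhood by (P2). Suppose $h=g'g^{-1}\in V$ with $g,g'\in B$. Applying $h$ to $(M,gM)\models\theta(a;c)$ gives $(hM,g'M)\models\theta(a;c)$. Also $(M,g'M)\models\theta(a;c)$, as required.

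(b) First let $l=1$. Choose a neighborhood $V_1$ with $V_1^3\subseteq V$, and by (P1) a finite $A$ with $\Aut(M/A)\subseteq V_1$. Let $b$ and $h$ be as stated, let $p$ be the type of $b$ in $(M,hM)$, and suppose $h\notin V$.

Call $\theta(x;y)$ \emph{separating} if there are no worlds $M_1\sim M_2\sim N$ and tuples $b',c$ such that $b'$ has type $p$ in $(M_1,M_2)$ and both pairs $(M_i,N)$ satisfy $\theta(b';c)$. The set of separating formulas is in $\cS$. We claim that
\begin{equation}\label{e:sep}
\tp_M(b)\cup T^*\cup\{E\}\cup\{\,\neg\exists y\,\theta(b;y)\mid\theta\text{ separating}\,\}
\end{equation}
is inconsistent.

Otherwise, by (S3), it holds in an $\cS$-saturated expansion $(M,N)$. By (P1), choose $c$ extending $b$ with $\Aut(N/c)\subseteq V_1$. Let $q$ be the type of $(b,c)$ in $(M,N)$. No formula of $q$ is separating. So compactness and (S3) give an $\cS$-saturated expansion $(M,M',N)$ in which $b$ has type $p$ in $(M,M')$ and $(b,c)$ has type $q$ in $(M',N)$. By (S2), there are $u\in\Aut(N/c)$ with $uM=M'$ and $v\in\Aut(M/b)$ with $vM'=hM$. Then $(vu)^{-1}h\in\Aut(M/b)$. Hence $h\in V_1^3\subseteq V$, a contradiction.

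Since \eqref{e:sep} is inconsistent, there are $\phi\in\tp_M(b)$ and separating $\theta_1,\dots,\theta_n$ such that $\Theta=\{\neg\phi,\theta_1,\dots,\theta_n\}$ is a cover. But then $M\simeq_{\Theta,b}hM$ fails. This contradiction settles the case $l=1$.

In general, choose $V_2$ with $V_2^l\subseteq V$, and take the set $A$ that the case $l=1$ provides for $V_2$. By (S3), realize a $\simeq_b$-chain $M=M_0,\dots,M_l=hM$ as an $\cS$-saturated structure on $D$. By (S2), $M_i=h_iM$ for permutations $h_i$ fixing $b$, where we take $h_0=1$ and $h_l=h$. Each $h_i^{-1}h_{i+1}$ lies in $V_2$, so $h\in V$.\qed
\end{proof}

In a topological group, every neighborhood of $1$ contains the $l$th power of another. Lemma~\ref{lem:top} turns this into a statement about formulas that holds on all domains.

\begin{lemma}\label{lem:root}
Suppose $H_M$ is Polishable for all countable $M$. Let $\Theta$ be a cover of arity $n$, let $O(M,M',a)$ be a definable condition implied by $M\simeq_{\Theta,a}M'$, and let $l\ge1$. Then there are a formula $\gamma$ and a cover $\Theta'$, of a common arity at least $n$, such that:
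\begin{enumerate}
\item in every world, every $n$-tuple extends to a tuple satisfying $\gamma$;
\item if $b$ extends the $n$-tuple $a$, $M\models\gamma(b)$ and $M\simeq^l_{\Theta',b}M'$, then $O(M,M',a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be a complete $n$-type consistent with $T$. Choose $\cS$ containing $p$, and an $\cS$-saturated world $M$ in which $a$ realizes $p$. Take $V$ from Lemma~\ref{lem:top}(a), and extend $a$ to a tuple $b$ that includes the set $A$ from part~(b).

We claim that $\tp_M(b)$ and $M\simeq_b^lM'$ together imply $O(M,M',a)$. Otherwise (S3) gives a counterexample $M'$ with $(M,M')$ $\cS$-saturated. By (S2), $M'=hM$ for some $h$ fixing $b$. Then $h\in V$, so $M\simeq_{\Theta,a}M'$, a contradiction.

By (C2), a single formula $\gamma_p(x,y_p)\in\tp_M(b)$ and a single cover $\Theta_p$ suffice for this implication. The formula $\exists y_p\gamma_p$ belongs to $p$. By compactness, $T$ proves a disjunction of finitely many such formulas. Let $\gamma$ be the disjunction of the corresponding $\gamma_p$, with disjoint tuples $y_p$. Let $\Theta'$ be a common refinement of the corresponding $\Theta_p$, with dummy variables added.\qed
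\end{proof}

\section{Finding the Question for a Partition}

In Example~\ref{ex:plural}, each committee has a counterpart in every equivalent world. For a general partition, we have to manufacture both the objects and their counterparts. At first the counterparts will only be approximate.

\subsection{Counterparts}

A \emph{relation} on a sort $Y$ is a condition on $(M,y)$ and $(M',y')$, where $M\sim M'$, $y\in Y(M)$ and $y'\in Y(M')$. We omit the worlds when they are clear. The identity relation $I$ (same world, same element) is definable, because the language is finite.

\begin{definition}[Link]
Let $Y_0\subseteq Y$ be given by a closed condition. A \emph{link} on $Y_0$ is a closed, reflexive, symmetric relation $R$ between members of $Y_0$ that is \emph{total}: for all $y\in Y_0(M)$ and $M'\sim M$, there is $y'$ with $(M,y)\,R\,(M',y')$.
\end{definition}

Every cover $\Theta$ gives a link. Let $Y_\Theta$ be the sort of all triples $(a,\theta,c)$, where $\theta\in\Theta$ and $a,c$ are tuples of the appropriate lengths. An \emph{origin} of such a triple in $N$ is a world $M\sim N$ with $(M,N)\models\theta(a;c)$. Let $R_\Theta$ relate two triples if they have the same first component and a common origin. This is a link on the closed set of triples that have an origin. Any two origins of $(a,\theta,c)$ are related by $\simeq_{\Theta,a}$.

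A question cannot range over this set, because having an origin need not be definable. The next lemma replaces a link on a closed set by a link on a whole sort. The idea is to admit elements that have counterparts only for a limited number of steps, and to replace them before they run out.

\begin{lemma}\label{lem:relay}
Let $R$ be a link on a closed $Y_0\subseteq Y$. Let $\tau\colon Y\to X$ be a definable map of sorts that maps $Y_0(M)$ onto $X(M)$ in every world. Let $n\ge1$, and let $O$ be a definable relation on $Y$ containing $R^{2n}\cup I$. Then there are a sort $Z$, a link $W$ on $Z$, and a definable map $g\colon Z\to Y$ such that $\tau g$ is onto and:
\begin{enumerate}
\item[(a)] if $s\,W^ns'$, then $\tau gs$ and $\tau gs'$ are related by $(\tau O)^3$, where $\tau O$ is the image of $O$;
\item[(b)] there is a definable map $z\mapsto\hat z$ into $Z$, defined on a superset of $Y_0$, such that $\hat z\,W^ns'$ implies $z\,O\,gs'$.
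\end{enumerate}
\end{lemma}
\begin{proof}
By (C2), choose a definable symmetric $U\supseteq R\cup I$ with $U^{2n}\subseteq O$. We construct definable sets
\[
Y=G_{8n}\supseteq\dots\supseteq G_1\supseteq G_0\supseteq Y_0
\]
such that each element of $G_j$ is $U$-related to an element of $G_{j+1}$ in every equivalent world. Given $G_{j+1}$, this property of an element is open by (C1). It holds on $Y_0$ because $R$ is total. So (C2) provides $G_j$.

Let $Z$ consist of the triples $(j,y,z)$ with $0\le j\le4n$, $y\in G_{4n+j}$ and $z\in G_j$. We call $j$ the \emph{clock}, and put $g(j,y,z)=z$. The elements $(0,z,z)$ show that $\tau g$ is onto. There are two kinds of \emph{move}.
\begin{itemize}
\item An \emph{ordinary move} goes from $(j,y,z)$ to $(j',y',z')$ in an equivalent world, where $|j-j'|\le1$, $y\,U\,y'$ and $z\,U\,z'$.
\item A \emph{handover} stays in one world. It goes from $(4n,y,z)$ to $(0,z,z')$ or back, where $\tau z=\tau z'$. We call $z$ its \emph{shared element}.
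\end{itemize}
Let $W$ relate elements connected by two moves. It is closed, reflexive and symmetric. If $j<4n$, an ordinary move that advances the clock reaches any equivalent world. If $j=4n$, we can first make a handover, since $\tau$ maps $G_0$ onto $X$. So $W$ is total.

For (a), consider a chain of $2n$ moves. If it has no handover, its $g$-values form a $U$-chain, and we are done. Otherwise, note that the clock cannot travel between $0$ and $4n$ by ordinary moves within the chain. Consecutive handovers therefore have opposite directions, and the ordinary moves between them carry one shared element to the next. We obtain three $U$-chains, each of length at most $2n$: the $g$-values before the first handover, the shared elements from the first handover to the last, and the $g$-values after the last. At each handover, the shared element and the two $g$-values have the same image under $\tau$. This proves (a).

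For (b), put $\hat z=(2n,z,z)$ for $z\in G_0$. No handover is possible in the first $2n$ moves from $\hat z$.\qed
\end{proof}

Now suppose that sorts $X_1,\dots,X_k$ carry links $W_1,\dots,W_k$. Consider the Stone space of types, in a single world, of tuples $(s_1,\dots,s_k,x)$ with $s_i\in X_i$. Write $p\,\cR\,q$ if $p$ and $q$ are realized by $(M,s,x)$ and $(M',s',x)$, with the same $x$, such that $M\sim M'$ and
\[
(M,s_i)\;W_i^{12}\;(M',s_i')\quad\text{for all }i\enspace.
\]
(The exponent $12$ is what Lemma~\ref{lem:refine} will need.) The relation $\cR$ is closed, reflexive and symmetric. A step formula $F$ has \emph{error at most} $\epsilon$ if $|F(p)-F(q)|\le\epsilon$ whenever $p\,\cR\,q$.

By (C2), the same bound then holds with suitable definable supersets in place of the $W_i^{12}$. These supersets are total and definable, so Duplicator can always reply along them without leaving the domain. Hence the simple question $Q$ given by $F$ satisfies
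\begin{equation}\label{e:defect}
d(Q(M),Q(M'))\le\epsilon\quad\text{whenever }M\sim M'\enspace.
\end{equation}
We obtain formulas with small error by averaging.

\begin{lemma}\label{lem:smooth}
Let $\cR$ be a closed, reflexive, symmetric relation on a Stone space, and let $l\ge1$. Let $f,f'$ be locally constant real functions such that $p\,\cR^lq$ implies $f(p)\le f'(q)$. Then there is a locally constant $F$ with $f\le F\le f'$ such that $p\,\cR\,q$ implies $|F(p)-F(q)|\le\max(f'-f)/l$. If $f$ has rational values, so does $F$.
\end{lemma}
\begin{proof}
We construct locally constant $f_0=f,f_1,\dots,f_l$ such that $p\,\cR\,q$ implies $f_i(p)\le f_{i+1}(q)$, and $p\,\cR^{l-i}q$ implies $f_i(p)\le f'(q)$. Given $f_i$, put
\[
u(q)=\max\{f_i(p)\mid p\,\cR\,q\}\enspace,\qquad v(q)=\min\{f'(q')\mid q\,\cR^{l-i-1}q'\}\enspace.
\]
Then $u\le v$, both take finitely many values, $u$ is upper semicontinuous, and $v$ is lower semicontinuous. So each $q$ has a clopen neighborhood on which the constant $u(q)$ lies between $u$ and $v$. Patching finitely many of these constants gives $f_{i+1}$.

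By reflexivity, $f=f_0\le\dots\le f_l\le f'$. Let $F=(f_0+\dots+f_{l-1})/l$. If $p\,\cR\,q$, then $F(p)\le F(q)+(f_l(q)-f_0(q))/l$, and likewise with $p$ and $q$ exchanged.\qed
\end{proof}

\subsection{An Approximate Question}

We next find a simple question whose answers vary little within each cell and differ maximally between cells. The last step of the proof produces a group element from a back-and-forth system, in the spirit of Solecki's analysis of Polishable subgroups \cite{solecki99} and of metric Scott analysis \cite{bdnt}. Those analyses are transfinite, whereas saturation keeps the depth finite here.

\begin{lemma}\label{lem:approx}
Suppose $H_M$ is Polishable for all countable $M$. There are sorts with links, and a step formula of error at most $\frac15$, whose simple question $Q_0$ satisfies: if $d(Q_0(M),Q_0(N))<1$, then $M\sim N$.
\end{lemma}
\begin{proof}
For each cover $\Theta$ and each definable $O\supseteq R_\Theta^{240}\cup I$, apply Lemma~\ref{lem:relay} to $R_\Theta$, with $n=120$ and a one-element sort $X$. This gives countably many sorts $Z_{\Theta,O}$, each with a link that we simply call $W$. A \emph{test} is a step formula $F(s,x)$ with rational values in $[0,1]$ and error at most $\frac15$, whose arguments $s_i$ range over these sorts. Choose $\cS$ containing codes for this whole family of sorts, links, maps and tests. We assume that the lemma fails and derive a contradiction in four steps.

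\medskip\noindent\emph{Step 1: A correspondence between inequivalent worlds.}
For worlds $M,N$ on one domain, consider pairs $(s,t)\in Z_{\Theta,O}(M)\times Z_{\Theta,O}(N)$. Call a set of such pairs \emph{safe} if
\begin{equation}\label{e:safe}
\forall x\;|F^M(s_1,\dots,s_k,x)-F^N(t_1,\dots,t_k,x)|<1
\end{equation}
for every test $F$ and all pairs $(s_i,t_i)$ in the set that have the appropriate sorts.

List the sorts so that each occurs infinitely often, and let Spoiler and Duplicator play on them in that order. A \emph{finite game} has finitely many rounds and requires finitely many instances of \eqref{e:safe} for the pairs played. These instances form the coordinates of one step formula. Its error is at most $\frac15$, since permuting, identifying or adding arguments does not increase the error. Duplicator wins iff the corresponding answers have distance less than $1$. By our assumption, she therefore wins on some pair of inequivalent worlds.

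Any two finite games are subsumed by a third. So (S1) gives an $\cS$-saturated pair $(M,N)$, with $M\not\sim N$, on which Duplicator wins all finite games. By saturation, she can answer each move so that she still wins all finite games from the resulting position. Let Spoiler play every element of every sort in both worlds. The pairs played form relations $B_{\Theta,O}$, total in both directions, whose union is safe. These requirements on the $B_{\Theta,O}$ form a theory in $\cS$. By (S3), we may take the expansion by these relations to be $\cS$-saturated.

\medskip\noindent\emph{Step 2: Permutations that follow the correspondence.}
Let $(s_i,t_i)$ be finitely many pairs from these relations, and let $a$ be a tuple. We claim that there is a permutation $\sigma$ fixing $a$ such that
\begin{equation}\label{e:sigma}
\sigma N\sim M\quad\text{and}\quad(M,s_i)\;W^{60}\;(\sigma N,\sigma t_i)\ \text{ for all }i\enspace.
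\end{equation}
Put $p=\tp_M(s,a)$ and $q=\tp_N(t,a)$. If $p\,\cR^5q$ fails, there are clopen sets $K\ni p$ and $K'\ni q$ with no $\cR^5$-related members. Apply Lemma~\ref{lem:smooth}, with $l=5$, to the characteristic functions of $K$ and of the complement of $K'$. It yields a test with value $1$ at $p$ and $0$ at $q$, contrary to safety.

So $p\,\cR^5q$. By (S3), there are an $\cS$-saturated $M'\sim M$ on $D$ and elements $s'_i$ with $(M,s_i)\,W^{60}\,(M',s'_i)$ and $\tp_{M'}(s',a)=q$. By (S2), there is an isomorphism $\sigma$ from $(N,t,a)$ to $(M',s',a)$. This proves the claim.

\medskip\noindent\emph{Step 3: A sequence of permutations.}
Let $a_0,a_1,\dots$ be tuples, each extending the last, that exhaust $D$. At stage $j$ we do the following. For each cover $\Theta$ whose arity is the length of $a_j$, choose $z=(a_j,\theta,c)$ with $(M,M)\models\theta(a_j;c)$. Thus $M$ is an origin of $z\in Y_\Theta(M)$. For each $O$, choose a pair $(\hat z,t)\in B_{\Theta,O}$. Make the same choices with $M$ and $N$ exchanged. Finally, add a permutation $\sigma_j$ that fixes $a_j$ and satisfies \eqref{e:sigma} for all pairs chosen at stages up to $j$.

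To justify this, name the chosen elements by constants and use (S3) to keep the structure $\cS$-saturated. The requirements on $\sigma_j$ then form a theory in $\cS$, which is finitely satisfiable by Step~2. So (S3) applies again. The structure remains $\cS$-saturated after each stage.

\medskip\noindent\emph{Step 4: Convergence.}
Let $i,k\ge j$, and put $h=\sigma_i\sigma_k^{-1}$. This permutation fixes $a_j$, and $(M,hM)$ is $\cS$-saturated. Take a pair $(\hat z,t)$ chosen for $M$ at stage $j$. By \eqref{e:sigma} for $\sigma_i$, and by the image under $h$ of \eqref{e:sigma} for $\sigma_k$, both $(M,\hat z)$ and $(hM,h\hat z)$ are $W^{60}$-related to $(\sigma_iN,\sigma_it)$. Lemma~\ref{lem:relay}(b) gives $(M,z)\,O\,(hM,hz)$.

This holds for every $O$, so $(M,z)$ and $(hM,hz)$ are related by the closed relation $R_\Theta^{240}\cup I$. They have origins $M$ and $hM$ respectively. Following the origins along the chain gives $M\simeq^{241}_{\Theta,a_j}hM$. This holds for every $\Theta$, so $M\simeq^{241}_{a_j}hM$ by compactness. Lemma~\ref{lem:top}(b) now shows that $\sigma_i\sigma_k^{-1}\to1$ in $H_M$ as $i,k\to\infty$. Symmetrically, $\sigma_i^{-1}\sigma_k\to1$ in $H_N$.

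Put $u_i=\sigma_i\sigma_0^{-1}\in H_M$. Then $u_iu_k^{-1}\to1$. Conjugation by $\sigma_0$ maps $H_N$ onto $H_M$ and is continuous by (P1), so also $u_i^{-1}u_k\to1$. By (P3), the $u_i$ converge in $H_M$. Their pointwise limit is $\sigma_0^{-1}$, because $\sigma_i$ fixes $a_i$. Hence $\sigma_0^{-1}\in H_M$. From $\sigma_0N\sim M$ we get $N\sim\sigma_0^{-1}M\sim M$, a contradiction.\qed
\end{proof}

\subsection{Removing the Error}\label{s:exact}

Equivalent worlds may still give $Q_0$ different answers. To correct this, we replace each link by a much finer one on longer tuples.

\begin{lemma}\label{lem:refine}
Suppose $H_M$ is Polishable for all countable $M$. Let $W$ be a link on a sort $X$, let $O\supseteq W^{12}$ be definable, and let $n\ge1$. Then there are a sort $X'$, a link $W'$ on it, and a definable surjection $\pi\colon X'\to X$ such that $s\,(W')^ns'$ implies $\pi s\;O\;\pi s'$.
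\end{lemma}
\begin{proof}
By (C2), choose in turn definable relations $U$, $O_1$ and $O_2$ on $X$, with $U$ symmetric, such that
\[
W\subseteq U,\ \ U^{12}\subseteq O;\qquad U^4\subseteq O_1,\ \ O_1^3\subseteq O;\qquad U^2\subseteq O_2,\ \ UO_2U\subseteq O_1\enspace.
\]
For a tag $i$ of $X$ and a sufficiently long tuple $a$, let $a[i]$ be the tagged tuple formed from $i$ and the appropriate initial segment of $a$. Fix an arity long enough for all tags.

Since $U$ is total, each tag $i$ gives a cover. It consists of the formula $a[i]\notin X(M)$ and, for each tag $i'$, the formula $(M,a[i])\,U\,(N,(i',y))$. Let $\Theta$ be a common refinement of these covers. Since $U^2\subseteq O_2$, the condition $M\simeq_{\Theta,a}M'$ implies that
\[
(M,a[i])\;O_2\;(M',a[i])\quad\text{for every $i$ with }a[i]\in X(M)\enspace.
\]
Apply Lemma~\ref{lem:root} to this definable condition, with $l=2n$, to obtain $\gamma$ and $\Theta'$.

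Let $Y$ be the sort of tuples $(b,\theta,c,i,t)$, where $(b,\theta,c)\in Y_{\Theta'}$, $i$ is a tag, and $t\in X$. Let $\tau$ be the projection to $t$. An \emph{origin} of such a tuple in $N$ is a world $M\sim N$ with
\[
(M,N)\models\theta(b;c)\enspace,\qquad M\models\gamma(b)\enspace,\qquad(M,b[i])\;U\;(N,t)\enspace.
\]
Let $Y_0$ be the closed set of tuples that have an origin. Let $R$ relate tuples that have the same $b$, the same $i$, and a common origin. Then $R$ is a link on $Y_0$, because $\Theta'$ is a cover and $U$ is total. Every $t\in X(N)$ is $b[i]$ for some $i$ and some $b$ satisfying $\gamma$, and then $N$ itself can serve as an origin. So $\tau$ maps $Y_0(N)$ onto $X(N)$.

Consider an $R$-chain of length $2n$, with successive common origins $M_1,\dots,M_{2n}$. Consecutive origins are related by $\simeq_{\Theta',b}$, and $M_1\models\gamma(b)$. Hence $(M_1,b[i])\,O_2\,(M_{2n},b[i])$. So the images under $\tau$ of the two ends of the chain are related by $UO_2U\subseteq O_1$.

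The preimage of $O_1$ under $\tau$ therefore contains $R^{2n}\cup I$. Apply Lemma~\ref{lem:relay} to this preimage, and put $\pi=\tau g$. Part (a) of that lemma and $O_1^3\subseteq O$ give the conclusion.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $\epsilon_j=2^{-j}/5$. Starting from Lemma~\ref{lem:approx}, we construct step formulas $F_j$ of error at most $\epsilon_j$. Their simple questions $Q_j$ will all have the same $k$, $r$ and $m$.

Suppose $F_j$ is given, on sorts $X_i$ with links $W_i$. By (C2), its error bound still holds with definable relations $O_i\supseteq W_i^{12}$. Apply Lemma~\ref{lem:refine} to each $O_i$ with $n=24$, obtaining $X_i'$, $W_i'$ and $\pi_i$. The step formula
\[
\tilde F(s_1,\dots,s_k,x)=F_j(\pi_1s_1,\dots,\pi_ks_k,x)
\]
has the same simple question as $F_j$, because the $\pi_i$ are onto. For the relation $\cR$ given by the new links, $p\,\cR^2q$ implies $|\tilde F(p)-\tilde F(q)|\le\epsilon_j$.

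Apply Lemma~\ref{lem:smooth}, with $l=2$, to each coordinate $f$ of $\tilde F$ and to $f'=\min(f+\epsilon_j,1)$. The result is a step formula $F_{j+1}$ of error at most $\epsilon_j/2$ that differs from $\tilde F$ by at most $\epsilon_j$. Hence $d(Q_j(M),Q_{j+1}(M))\le\epsilon_j$ in every world.

The $Q_j$ thus converge uniformly to a nested degree question $Q$, with $d(Q(M),Q_0(M))\le\frac25$ for all $M$. If $M\sim N$, then \eqref{e:defect} gives $d(Q_j(M),Q_j(N))\le\epsilon_j$ for all $j$, so $Q(M)=Q(N)$. Conversely, if $Q(M)=Q(N)$, then $d(Q_0(M),Q_0(N))\le\frac45$, so $M\sim N$ by Lemma~\ref{lem:approx}.\qed
\end{proof}

\subsection{Flat Questions as a Special Case}

Ordinary questions abstract over individuals only once. The symmetry groups also tell us when one abstraction is enough. Call $E$ \emph{smooth} if there is a Borel map $c$ from the worlds on $\mathbb N$ to $2^{\mathbb N}$ such that $M\sim N$ iff $c(M)=c(N)$. Such a map may use the numbering of the individuals freely.

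\begin{theorem}\label{thm:flat}
For a first order partition $E$, the following are equivalent.
\begin{enumerate}
\item A flat degree question expresses $E$.
\item Over $T\cup T^*$, $E$ is equivalent to a finite conjunction of sentences $\forall x(\alpha\to\beta^*)$, where $\alpha$ and $\beta$ are formulas of the original language.
\item There is a family of isomorphism-invariant assignments of finitary relations on $D$ to countable worlds, such that $M\sim N$ iff all of them agree on $M$ and $N$.
\item $H_M$ is closed in $\Sym(D)$ for every countable world $M$.
\item $E$ is smooth.
\end{enumerate}
\end{theorem}
\begin{proof}
{[$1\Rightarrow3$ and $1\Rightarrow5$]} Use the relations saying that a given coordinate of $Q(M)(x)$ exceeds a given rational. There are countably many, and they depend on $M$ in a Borel way.

{[$3\Rightarrow4$]} $H_M$ is the automorphism group of the relations assigned to $M$.

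{[$5\Rightarrow4$]} Finite domains are trivial, so let $D=\mathbb N$. Let $G$ be the closure of $H_M$. The Borel map $g\mapsto c(gM)$ on $G$ has the left cosets of $H_M$ as its fibers. It is invariant under right multiplication by a dense subgroup, so it is constant on a comeager set by the topological zero-one law \cite[8.46]{kechris}. Thus one coset is comeager. Then all cosets are, and so $H_M=G$.

{[$4\Rightarrow2$]} Let $\Gamma$ be the set of consequences of $T\cup T^*\cup\{E\}$ of the form $\forall x(\alpha\to\beta^*)$. If 2 fails, compactness and (S1) give an $\cS$-saturated pair $(M,N)\models\Gamma$ with $M\not\sim N$. For each tuple $a$, the set $\tp_M(a)\cup\tp_N(a)^*\cup\{E\}$ is consistent, by the choice of $\Gamma$. So (S3) and (S2) give a permutation $\sigma_a$ fixing $a$ with $\sigma_aN\sim M$. As $a$ exhausts $D$, the elements $\sigma_a\sigma_\emptyset^{-1}$ of $H_M$ converge to $\sigma_\emptyset^{-1}$. This limit is not in $H_M$, since $M\not\sim N$.

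{[$2\Rightarrow1$]} We may assume that all conjuncts $\forall x(\alpha_i\to\beta_i^*)$ use the same tuple $x$. For $k=0$, the relation $\cR$ on the types of $x$ is a closed equivalence relation; transitivity follows from joint consistency. Its quotient is therefore compact Hausdorff. The images of $\alpha_i$ and $\neg\beta_i$ in the quotient are closed and disjoint. Urysohn's lemma gives a continuous $\cR$-invariant function $f_i$ into $[0,1]$ that is $1$ on $\alpha_i$ and $0$ on $\neg\beta_i$. Continuous functions on a Stone space are uniform limits of locally constant ones, so the $f_i$ are the coordinates of a flat degree question. Equivalent worlds give it the same answer, and worlds that give it the same answer satisfy every conjunct.\qed
\end{proof}

By the dichotomy of Harrington, Kechris and Louveau \cite{hkl}, every non-smooth Borel equivalence relation embeds eventual equality of binary sequences. This is therefore the only obstruction to expressibility by a flat degree question. A related result of Krupi\'nski, Pillay and Rzepecki \cite{kpr} says that a bounded invariant equivalence relation on the realizations of one complete type is smooth iff it is type-definable. Their theorem concerns tuples within a model, whereas Theorem~\ref{thm:flat} concerns whole structures.

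Nesting is needed for Example~\ref{ex:plural}. Let the committees be the sets that differ finitely from a fixed infinite, coinfinite set. Then $H_M$ is a proper subgroup containing all finitary permutations, so it is not closed.

Degrees are needed in Theorem~\ref{thm:flat}. Example~\ref{ex:degree} satisfies condition 2, but no set of ordinary questions expresses it. To see this, let $M_u$ be a countable disjoint union of copies of $\mathbb N$, with $f$ the successor function. On one distinguished copy, let $c$ be an arbitrary sequence $u$ permitted by $T$. Fix $c$ on the other copies so that every permitted finite sequence begins infinitely many of them. By Hanf's locality lemma \cite{ef}, the truth value of each $\phi(a)$ in $M_u$ is locally constant in $u$.

Two of these worlds are equivalent iff they have the same value of $\rho$ at the start of the distinguished copy. This value is a continuous map from the compact space of permitted sequences to the circle. It is onto, as one sees by rounding each $2^i\rho$ down to a multiple of $\frac1{20}$. So if $E$ entails $\forall x(\phi\liff\phi^*)$, the truth value of $\phi(a)$ descends to a locally constant function on the circle, and must be constant. No such question separates any two of the $M_u$, although they lie in continuum many cells.

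\section{Conclusion}

For first order partitions over constant domains, the symmetries of the cells decide which questions are available. Polishable symmetry groups correspond to nested degree questions, and closed symmetry groups to flat ones. In both cases, allowing an arbitrary logic for abstraction over individuals yields no further first order partitions.

Our results leave the following matters untouched.
\begin{description}
\item[Logical] Example~\ref{ex:germ} is modeled on the relation $E_1$ of eventual equality of real sequences \cite{kl}. Solecki \cite{solecki09} showed that $E_1$ embeds into the coset relation of every abelian Borel subgroup that is not Polishable. The same statement for the groups $H_M$ would make $E_1$ the only obstruction in Theorem~\ref{thm:main}. We have not proved that statement here.

\item[Linguistic] Plural and degree questions entered our account for mathematical reasons. We make no claim about which nested degree questions have natural language counterparts, or about how to treat a matter such as ``what happens in the long run'', which none of them captures.

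\item[Computational] For finite $T$, condition 2 of Theorem~\ref{thm:flat} shows that the sentences defining smooth partitions are recursively enumerable. Our proof of Theorem~\ref{thm:main}, however, gives no explicit bound on the depth in terms of $E$. It also relies on compactness, so it does not apply to sentences that define equivalence relations on finite domains only.
\end{description}

\end{document}
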